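\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ph}{\widehat{\phi}}

\title{Monte Carlo gradient descent for first exit importance sampling\\ can have infinite expected running time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient descent algorithm of Hartmann and Sch\"utte for importance sampling of It\^o diffusions up to a first exit time. Lie (arXiv:1603.05900) analysed its limit of infinite sample size and vanishing step size. We treat the unprojected algorithm itself, with the likelihood ratio gradient estimator and $N$ trajectories per step. Suppose that the running cost is positive, that the basis functions vanish on the boundary (or have disjoint supports, with the initial state in an interior cell), and that two nondegeneracy conditions hold. We prove that, in every dimension, the time $T_\ell$ simulated after $\ell\ge1$ descent steps satisfies
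\[
-\log P(T_\ell>t)\asymp\sqrt{(N/h_0)\log_\ell t}\qquad(t\to\infty),
\]
where $h_0$ is the first step size and $\log_\ell$ is the $\ell$-fold logarithm. Thus a single step destroys all positive moments of the running time, for every sample size and step size. Under similar hypotheses and a positive terminal cost, coordinatewise clipping with a constant step size still makes $E[T_\ell]$ grow exponentially. We also construct a one-dimensional example with a strongly convex control functional. In it, the iterates almost surely grow like a tower of exponentials for step sizes of order $(\log\ell)^{-\beta}$ with $0\le\beta<2$, and the exponent $2$ is sharp. The main tool is an energy estimate for a Dirichlet form with a complex weight.
\end{abstract}

\section{Introduction}

Rare events in molecular dynamics are often sampled by adding a biasing potential to the energy landscape and reweighting the trajectories. For path functionals computed up to a first exit time, the zero-variance bias solves a stochastic optimal control problem. Hartmann and Sch\"utte \cite{HS} proposed to expand the bias in finitely many basis functions and to minimise the control functional by gradient descent, estimating each gradient from trajectories driven by the current bias. Gradient formulas and algorithms of this kind have been developed further in \cite{Lie21,RQRS,RRS}.

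Our starting point is Lie's analysis \cite{Lie16} of this algorithm. He replaces it by the gradient flow, and uses convexity to argue that the flow converges exponentially to a unique minimiser when the supports of the basis functions do not overlap \cite[Theorem 4.4]{Lie16}. Convexity can fail; see \cite[Example 4.7]{Lie21} and \S\ref{sec:example}. We ask a question that remains when convexity does hold: how much of the behaviour of the flow survives at finite sample size and positive step size? The flow does not record the cost of a step. That cost is a sum of exit times, whose law is determined by the previous steps.

We prove three results, all for a strictly positive running cost and without projection of the iterates. The first, Theorem \ref{thm:tails}, determines the tail of the cost of each iteration, up to constants in the exponent. It applies in every dimension to bases that vanish on the boundary, and to non-overlapping bases when the initial state lies in an interior cell, under two nondegeneracy conditions. The expected cost and the expected value of the control functional are infinite after one step, and every further step adds a logarithm to the tail. The second, Theorem \ref{thm:clip}, concerns the same classes of bases, with a positive terminal cost and a coordinatewise nondegeneracy condition. It shows that clipping the coordinates of the gradient, or using their signs, makes the expected cost grow exponentially at any constant step size. The third, Theorem \ref{thm:example}, concerns a one-dimensional problem whose control functional is strongly convex. There the algorithm diverges almost surely for every constant step size and every sample size. It diverges with positive probability for all polynomially decreasing step sizes, and almost sure divergence ceases at steps of order $(\log\ell)^{-2+o(1)}$.

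The three results have a common cause. One unusually long trajectory can make the algorithm dig a deep well around the initial state. In such a well the gradient estimator is exponentially large and its sign is almost a fair coin (Proposition \ref{prop:coin}), so the next step is about as likely to deepen the well as to fill it. Our proof of this fact needs no information on the number or shape of the wells.

Several related instabilities are known. The unprojected Robbins--Monro algorithm for minimising the variance of a Gaussian change of measure is unstable because its gradients grow too quickly \cite{Ar,LP}. A rare initial fluctuation followed by superexponential growth is the mechanism behind the divergence of Euler's method in \cite{HJK}, and our lower bound follows that outline. Han and Yang \cite{HY} show that the noise-to-signal ratio of likelihood ratio policy gradients can blow up. Wu \cite[Proposition 9.5]{Wu} gives a strongly convex problem that diverges under a constructed multiplicative noise, but is stable for smaller steps. The bias of sign and clipped gradient methods is studied in \cite{KRSJ,KHS}. For random stopping times, zero-variance measures may produce trajectories of infinite length \cite{AGR}. Hartmann et al.\ \cite{HJSSW} relate this to minimising the second moment, and contrast it with the logarithmic formulation considered here.

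In our setting the exit time has an exponential moment under every fixed control, so the heavy tails are created by the optimisation. We know of no earlier result on the law of the running time of this algorithm. We do not use the convexity statements of \cite{Lie16,Lie21}.

\section{Overview}

Fix $\eps,\sigma>0$ and $0<\alpha<1$. The following is in force throughout.

\begin{assumption}\label{as:data}
The set $\Omega\subset\mathbb R^d$ is a bounded, connected $C^{2,\alpha}$ domain, and $x\in\Omega$. The potential $V$ belongs to $C^{1,\alpha}(\overline\Omega)$, the running cost $\kappa_r\in C^\alpha(\overline\Omega)$ is strictly positive on $\overline\Omega$, the terminal cost $\kappa_t$ belongs to $C(\partial\Omega)$, and $b_1,\dots,b_n\in C^{2,\alpha}(\overline\Omega)$.
\end{assumption}

\subsection{The control functional and the algorithm}

For $a\in\mathbb R^n$ put $b^a:=\sum_ia_ib_i$. Let $P^{a,y}$ be the law of the weak solution of
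\[
dX_t=\nabla(b^a-V)(X_t)\,dt+\sqrt{2\eps}\,dB_t,\qquad X_0=y,
\]
up to its first exit time $\tau$ from $\Omega$. We omit $y$ when $y=x$. The generator is $\cA^a:=\eps\Delta+\nabla(b^a-V)\cdot\nabla$. The restricted control functional of \cite[\S4]{Lie16} is
\[
\ph(a):=E^a[J+\kappa_t(X_\tau)],\qquad J:=\int_0^\tau k_a(X_t)\,dt,\qquad k_a:=\kappa_r+\frac{|\nabla b^a|^2}{4\eps\sigma}.
\]
For $z\in\mathbb R^n$ let $M^z_t:=(2\eps)^{-1/2}\int_0^t\nabla b^z(X_s)\cdot dB_s$. It\^o's formula gives
\begin{equation}\label{eq:ito}
2\eps M^z_t=b^z(X_t)-b^z(X_0)-\int_0^t\cA^ab^z(X_s)\,ds,\qquad t\le\tau .
\end{equation}
The gradient estimator of \cite[Theorem 3.10]{Lie16} is the random vector $G$ defined by
\begin{equation}\label{eq:G}
z\cdot G:=(J+\kappa_t(X_\tau))M^z_\tau+\sigma^{-1}\langle M^a,M^z\rangle_\tau .
\end{equation}
Subtracting a constant baseline from the cost amounts to changing $\kappa_t$.

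A \emph{batch} at $a$ consists of $N$ independent trajectories with law $P^a$. We write $\Gb$ for the mean of their gradient estimators and $T$ for the sum of their exit times. Given $a(0)\in\mathbb R^n$ and deterministic step sizes $h_\ell>0$, the algorithm is
\begin{equation}\label{eq:gd}
a(\ell+1)=a(\ell)-h_\ell\Gb(\ell),
\end{equation}
where $\Gb(\ell)$ comes from a fresh batch at $a(\ell)$. We measure the running time of this batch by its total simulated time $T_\ell$.

A \emph{clipping function} is an odd, nondecreasing $\Psi:\mathbb R\to\mathbb R$ that is positive on $(0,\infty)$ and has supremum $1$. Examples are truncation to $[-1,1]$, $g\mapsto g/(1+|g|)$, and the sign. The clipped algorithm with step size $h>0$ is
\begin{equation}\label{eq:clip}
a_i(\ell+1)=a_i(\ell)-h\Psi(\Gb_i(\ell)),\qquad 1\le i\le n.
\end{equation}

\subsection{Elementary estimates}

We use the notation
\[
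w:=(b_1(x),\dots,b_n(x)),\qquad Y=Y(a):=a\cdot w=b^a(x),\qquad R=R(a):=2+|a|.
\]
Positive constants $c,C$ may change between occurrences. They may depend on the data and on a fixed vector $z$, but not on the variable $a$.

\begin{lemma}\label{lem:basic}
There is $C_0>0$ such that, for all $a$ and $y$,
\begin{equation}\label{eq:tau}
E^{a,y}[\tau]\le e^{C_0R},\qquad E^{a,y}\big[\exp(\tfrac12e^{-C_0R}\tau)\big]\le2 .
\end{equation}
Almost surely, $c\tau\le J\le CR^2\tau$, $\langle M^z\rangle_\tau\le C\tau$, $|M^z_\tau|\le CR(1+\tau)$, and
\begin{equation}\label{eq:Gbounds}
|z\cdot G-JM^z_\tau|\le C(J+|M^z_\tau|),\qquad |G|\le CR^3(1+\tau)^2 .
\end{equation}
On $\{\tau\le1\}$,
\begin{equation}\label{eq:short}
G_i=(2\eps)^{-1}\kappa_t(X_\tau)\big(b_i(X_\tau)-b_i(x)\big)+O(R^3\tau).
\end{equation}
Finally, $E^a[G]=\nabla\ph(a)$.
\end{lemma}

\begin{proof}
For large $C$, the function $f(y)=e^{CRy_1}$ satisfies $\cA^af\ge f$. Dynkin's formula gives $E^{a,y}[\tau]\le\max f/\min f\le e^{C_0R}$. The Markov property then gives $E^{a,y}[\tau^j]\le j!\,e^{jC_0R}$, which proves \eqref{eq:tau}. The pathwise statements follow from \eqref{eq:ito}, \eqref{eq:G} and $|\nabla b^a|\le Ck_a$.

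For the last assertion, write $\ph(a+\delta z)$ as a $P^a$-expectation with the Girsanov density $\exp(\delta M^z_\tau-\delta^2\langle M^z\rangle_\tau/2)$. The pathwise bounds and \eqref{eq:tau} justify differentiation at $\delta=0$.
\end{proof}

By Girsanov's theorem, $P^a(\tau\le\delta)>0$ for every $\delta>0$. We use this together with \eqref{eq:short}.

\section{Analysis of the gradient estimator in a deep well}

In this section we show that, when $Y$ is large, $M^z_\tau$ behaves like a centred Gaussian variable with a random variance, jointly with $J$. Gaussian limits for additive functionals of a fixed reversible process are classical \cite{KV}, as are Dirichlet form estimates for exit times \cite{BH}. Here we need a bound at the exit time that is uniform over a family of potentials. The next assumption ensures that a large value of $Y$ creates a well.

\begin{assumption}\label{as:basis}
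One of the following holds.
\begin{enumerate}
\item[(a)] Every $b_i$ vanishes on $\partial\Omega$. In this case put $D:=\Omega$.
\item[(b)] There is an open set $D\ni x$ with $\overline D\subset\Omega$ such that every $b_i$ vanishes on $\partial D$, and every $b_i$ with $b_i(x)\ne0$ vanishes outside $D$.
\end{enumerate}
\end{assumption}

Case (a) is the usual Galerkin boundary condition when $\kappa_t$ is constant. Case (b) holds if the sets $S_i:=\{b_i\neq0\}$ are disjoint, as in \cite[Theorem 4.4]{Lie16}, and $x\in S_i$ for some $i$ with $\overline{S_i}\subset\Omega$.

We call $z\in\mathbb R^n$ \emph{active} if $z_i=0$ whenever $b_i(x)=0$, and if there are $c,m>0$ such that
\begin{equation}\label{eq:active}
\int_{|y-x|<r}|\nabla b^z(y)|^2\,dy\ge cr^m\qquad\text{for all small }r>0.
\end{equation}
Condition \eqref{eq:active} holds if $\nabla b^z(x)\ne0$, or if $b^z$ is analytic and nonconstant near $x$. If an active vector exists, then $w\neq0$ and $R\ge Y/|w|$.

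\subsection{An energy estimate with a complex weight}

\begin{lemma}\label{lem:cf}
Let Assumption \ref{as:basis} hold and let $z$ be active. Put $M:=M^z_\tau$ and $Q:=\langle M^z\rangle_\tau$. There are $\gamma,C>0$ and $\xi_0\in(0,1]$ such that, whenever $Y\ge0$, $|\xi|\le\xi_0$ and $|\mu|\le1$,
\begin{align}
\big|E^a[e^{\ii\xi M+\ii\mu J}]-E^a[e^{-\xi^2Q/2+\ii\mu J}]\big|&\le CRe^{-\gamma Y},\label{eq:cf}\\
P^a\big(Q\le e^{Y/(2\eps)}\big)&\le CRe^{-\gamma Y}.\label{eq:Qlarge}
\end{align}
\end{lemma}

\begin{proof}
Let $0<|\xi|\le1$ and $|\mu|\le1$; the case $\xi=0$ is trivial. Define
\[
q:=\frac{|\nabla b^z|^2}{2\eps},\qquad p:=\frac{\xi^2q}{2}-\ii\mu k_a,\qquad\rho:=e^{(b^a-V)/\eps},\qquad\omega:=e^{\ii\xi b^z/\eps}.
\]

\emph{Step 1: two Dirichlet problems.} Consider
\begin{equation}\label{eq:pde}
\cA^aU+\ii\xi\nabla b^z\cdot\nabla U=pU,\qquad\cA^aU_0=pU_0,\qquad U=U_0=1\text{ on }\partial\Omega .
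\end{equation}
By It\^o's formula, solutions in $C^{2,\alpha}(\overline\Omega;\mathbb C)$ are given by
\[
U(y)=E^{a,y}[e^{\ii\xi M+\ii\mu J}],\qquad U_0(y)=E^{a,y}[e^{-\xi^2Q/2+\ii\mu J}].
\]
Optional stopping applies because the exponentials have modulus at most one at all times. The same argument shows that the problems with zero boundary values have only the zero solution. Both operators are compact perturbations of the Dirichlet operator $\eps\Delta$ between the Schauder spaces, so the Fredholm alternative shows that $U$ and $U_0$ exist. Note that $|U|,|U_0|\le1$.

For a bounded function $g$ and $A\subset\Omega$, set
\begin{align*}
\cB_g(f_1,f_2)&:=\int_\Omega g\rho\,\big(\eps\nabla f_1\cdot\nabla\overline{f_2}+pf_1\overline{f_2}\big),\\
\|f\|_A^2&:=\int_A\rho\,\big(\eps|\nabla f|^2+(\xi^2q/2+|\mu|k_a)|f|^2\big).
\end{align*}
Multiplying the equations in \eqref{eq:pde} by $\rho\omega$ and by $\rho$, respectively, puts them in divergence form. Hence
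\begin{equation}\label{eq:weak}
\cB_\omega(U,f)=0=\cB_1(U_0,f)\qquad\text{for all }f\in H^1_0(\Omega;\mathbb C).
\end{equation}
The moduli of the real and imaginary parts of $\cB_1(f,f)$ add up to $\|f\|_\Omega^2$. Therefore
\begin{equation}\label{eq:coercive}
|\cB_1(f,f)|\ge2^{-1/2}\|f\|_\Omega^2 .
\end{equation}
If $g$ vanishes outside $A$, then $|\cB_g(f_1,f_2)|\le\|g\|_\infty\|f_1\|_A\|f_2\|_A$.

\emph{Step 2: the energy of $U_0$.} Although $\rho$ may be exponentially large, we claim that
\begin{equation}\label{eq:energy}
\|U_0\|_D\le CR .
\end{equation}
In case (a), let $\chi:=e^{-b^a/(2\eps)}$. Then $\rho\chi^2=e^{-V/\eps}$, so $\|\chi\|_\Omega\le CR$. Since $U_0-\chi\in H^1_0$, we have $\cB_1(U_0,U_0)=\cB_1(U_0,\chi)$, and \eqref{eq:coercive} gives the claim.

In case (b), let $\chi:=(1-R\operatorname{dist}(\cdot,D)/\operatorname{dist}(D,\partial\Omega))_+$, and let $\Theta$ be the integral defining $\|U_0\|^2_\Omega$ with the additional weight $\chi^2$. Testing \eqref{eq:weak} with $\chi^2U_0$ gives
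\[
2^{-1/2}\Theta\le|\cB_{\chi^2}(U_0,U_0)|\le2\eps\int\rho\chi|\nabla U_0||\nabla\chi|\le2\Theta^{1/2}\Big(\eps\int\rho|\nabla\chi|^2\Big)^{1/2}.
\]
The support of $\nabla\chi$ lies within distance $C/R$ of $\partial D$, and $\rho\le C$ there. Thus $\|U_0\|_D^2\le\Theta\le CR^2$.

\emph{Step 3: comparison.} Put $f:=U-U_0\in H^1_0$. By \eqref{eq:weak},
\[
\cB_\omega(f,f)=-\cB_{\omega-1}(U_0,f).
\]
The function $\omega-1$ vanishes outside $D$ and is bounded by $C|\xi|$. Choose $\xi_0$ so that this bound is at most $1/5$ for $|\xi|\le\xi_0$. For such $\xi$, \eqref{eq:coercive} and \eqref{eq:energy} give
\[
\tfrac12\|f\|_\Omega^2\le|\cB_\omega(f,f)|\le C|\xi|R\,\|f\|_\Omega .
\]
Hence $\|f\|_\Omega^2\le C\xi^2R^2$. Keeping only the term containing $q$ and dividing by $\xi^2$, we obtain
\begin{equation}\label{eq:L2}
\int_D\rho q\,|U-U_0|^2\le CR^2 .
\end{equation}

\emph{Step 4: evaluation at $x$.} Let $\widetilde U(y)$ be either $U(x+y/R)$ or $U_0(x+y/R)$. On a ball of fixed radius we have $|\widetilde U|\le1$ and $|\Delta\widetilde U|\le C(1+|\nabla\widetilde U|)$. The interior gradient estimate \cite[Theorem 3.9]{GT} states that
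\[
\sup d_y|\nabla\widetilde U(y)|\le C\big(\sup|\widetilde U|+\sup d_y^2|\Delta\widetilde U(y)|\big),
\]
where $d_y$ is the distance to the boundary of the ball. If the radius is small, the gradient term on the right is absorbed on the left. It follows that $|\nabla U|,|\nabla U_0|\le CR$ within distance $c/R$ of $x$.

Now let $f$ be $U-U_0$ or $U_0$. Within distance $c|f(x)|/R$ of $x$ we have $|f|\ge|f(x)|/2$ and $\rho\ge ce^{Y/\eps}$. By \eqref{eq:active},
\begin{equation}\label{eq:point}
|f(x)|^{m+2}\le CR^me^{-Y/\eps}\int_D\rho q|f|^2 .
\end{equation}
Together with \eqref{eq:L2}, this proves \eqref{eq:cf} with $\gamma:=1/(2(m+2)\eps)$.

Finally take $\mu=0$ and $\xi^2=e^{-Y/(2\eps)}$. By \eqref{eq:energy}, $\int_D\rho qU_0^2\le CR^2e^{Y/(2\eps)}$. Then \eqref{eq:point} gives $E^a[e^{-\xi^2Q/2}]\le CRe^{-\gamma Y}$, and \eqref{eq:Qlarge} follows from Markov's inequality.
\end{proof}

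\subsection{The sign of the estimator}

Let $(J_j,M_j,Q_j)$, $1\le j\le N$, be the values of $(J,M,Q)$ in a batch at $a$. Put $L:=e^{Y/(8\eps)}$, and define the events
\[
\cE_\pm:=\Big\{J_j\ge L\text{ and }|M_j|\ge L\text{ for all }j,\quad\pm\sum_jJ_jM_j\ge L^{-1/8}\sum_jJ_j|M_j|\Big\}.
\]
For $\theta,y_0>0$ let $\cR:=\{a:\ Y(a)\ge y_0,\ R(a)\le e^{\theta Y(a)}\}$.

\begin{proposition}\label{prop:coin}
Let Assumption \ref{as:basis} hold, let $z$ be active, and fix $N$. If $\theta$ is sufficiently small and $y_0$ is then sufficiently large, we have
\[
P(\cE_\pm)\ge\tfrac12-e^{-\theta Y}\qquad\text{for all }a\in\cR .
\]
Moreover, for $a\in\cR$ the event $\cE_\pm$ implies that $\pm z\cdot\Gb\ge L$ and $T\ge L^{1/2}$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $N$. On $\cE_\pm$, \eqref{eq:Gbounds} gives
\begin{equation}\label{eq:dominant}
\pm Nz\cdot\Gb\ge(L^{-1/8}-C/L)\sum_jJ_j|M_j|\ge NL .
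\end{equation}
Also $T\ge cL/R^2\ge L^{1/2}$ if $\theta<1/(32\eps)$ and $y_0$ is large. It remains to bound $P(\cE_+)$, since $\cE_-$ is treated in the same way.

Let $Z$ be a standard Gaussian vector in $\mathbb R^N$, independent of the batch. Consider the $\mathbb R^{2N}$-valued variables $\mathbf X:=(J_j,M_j)_j$ and $\mathbf X':=(J_j,Q_j^{1/2}Z_j)_j$. Their characteristic functions at $\zeta$ differ by at most
\begin{equation}\label{eq:cfN}
C(Re^{-\gamma Y}+|\zeta|).
\end{equation}
This follows from \eqref{eq:cf} and independence when $|\zeta|\le\xi_0$, and is trivial otherwise.

We construct a test function whose Fourier transform has a controlled $L^1$ norm. For $\mathbf x=(s_j,t_j)_j$ with nonzero coordinates, let
\[
\Sigma(\mathbf x):=\sum_js_jt_j\Big/\sum_j|s_jt_j|.
\]
Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a smooth $\vartheta\ge0$, compactly supported in $\{1/2<|t|<2\}$, with $\sum_{r\in\mathbb Z}\vartheta(2^{-r}t)=1$ for $t\ne0$. Put $\eta:=e^{-2\theta Y}$, $\Lambda:=e^{(C_0+2)R}$, and
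\[
f:=\sum_{\mathbf r}f_{\mathbf r},\qquad f_{\mathbf r}(\mathbf x):=\psi(\Sigma(\mathbf x)/\eta)\prod_{i=1}^{2N}\vartheta(2^{-r_i}\mathbf x_i).
\]
The sum runs over the integer vectors with $2L\le2^{r_i}\le2\Lambda$ for all $i$. There are at most $CR^{2N}$ of them.

Substitute $\mathbf x_i=2^{r_i}\widetilde{\mathbf x}_i$. Then $\Sigma$ becomes $\sum_j\lambda_j\tilde s_j\tilde t_j/\sum_j\lambda_j|\tilde s_j\tilde t_j|$ for a probability vector $\lambda$, and the denominator is at least $1/4$ on the support of the rescaled $f_{\mathbf r}$. The rescaled function is therefore supported in $[-2,2]^{2N}$ and has $C^{2N+2}$ norm at most $C\eta^{-2N-2}$, uniformly in $\mathbf r$. Scaling back,
\[
\int|\widehat{f_{\mathbf r}}|\,d\zeta\le C\eta^{-2N-2},\qquad\int|\zeta||\widehat{f_{\mathbf r}}|\,d\zeta\le C\eta^{-2N-2}L^{-1}.
\]
By Fourier inversion and \eqref{eq:cfN},
\begin{equation}\label{eq:transfer}
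|E f(\mathbf X)-Ef(\mathbf X')|\le CR^{2N}\eta^{-2N-2}(Re^{-\gamma Y}+L^{-1}).
\end{equation}

We have $0\le f\le1$. Moreover, $f=1$ where $\Sigma\ge2\eta$ and all coordinates have modulus in $[4L,\Lambda]$. Given $(J_j,Q_j)_j$, the variable $\Sigma(\mathbf X')$ is symmetric. By the Cauchy--Schwarz inequality, its modulus is at least $|e\cdot Z|/|Z|$ for a fixed unit vector $e$. Hence, when all $Q_j>0$, the conditional probability that $\Sigma(\mathbf X')\ge2\eta$ is at least $1/2-C\eta$.

By \eqref{eq:Qlarge}, all $Q_j$ exceed $L^4$, except with probability $CRe^{-\gamma Y}$. In that case $J_j\ge cQ_j\ge4L$, while $Q_j^{1/2}|Z_j|<4L$ has conditional probability at most $C/L$. By Lemma \ref{lem:basic}, the probability that some coordinate exceeds $\Lambda$ in modulus is at most $Ce^{-R}$. Thus
\begin{equation}\label{eq:gauss}
Ef(\mathbf X')\ge\tfrac12-C\big(\eta+Re^{-\gamma Y}+L^{-1}+e^{-R}\big).
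\end{equation}

Recall that $Y/|w|\le R\le e^{\theta Y}$. For small $\theta$ and large $y_0$, the errors in \eqref{eq:transfer} and \eqref{eq:gauss} add up to at most $e^{-\theta Y}$, and $\eta\ge L^{-1/8}$. The latter inequality implies that $f(\mathbf X)\le\mathbf 1_{\cE_+}$, which completes the proof.
\end{proof}

\section{Running time of the gradient descent algorithm}

\subsection{The tail of the running time}

We first show that a step taken in $\cR$ has a fixed chance of making the well exponentially deeper while staying in $\cR$.

\begin{lemma}\label{lem:escalate}
Let Assumption \ref{as:basis} hold, let $w$ be active, and fix $N$. For suitable $\theta,y_0$ the following is true. If $a\in\cR$ and $1/Y\le h\le Y$, then $\ph(a)\ge e^{Y/(16\eps)}$, and with probability at least $1/3$ the batch at $a$ and the point $a':=a-h\Gb$ satisfy
\[
T\ge e^{Y/(16\eps)},\qquad Y(a')\ge e^{Y/(16\eps)},\qquad a'\in\cR .
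\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:coin} with $z=w$ and $\theta<1/(32\eps)$. It gives $\ph(a)\ge L/3-C\ge L^{1/2}$. By \eqref{eq:tau}, all $N$ exit times are at most $e^{(C_0+1)R}$, except with probability $Ne^{-R}$. For large $y_0$, this event and $\cE_-$ hold together with probability at least $1/3$. They imply $T\ge L^{1/2}$ and $Y(a')\ge Y+hL\ge\max\{y_0,L^{1/2}\}$. By \eqref{eq:Gbounds} and $h\le|w|R$, they also imply
\[
\log R(a')\le CR\le Ce^{\theta Y}\le\theta L^{1/2}\le\theta Y(a').\qedhere
\]
\end{proof}

We write $\log_\ell$ and $\exp_\ell$ for the $\ell$-fold iterates of the logarithm and the exponential.

\begin{theorem}\label{thm:tails}
Let Assumptions \ref{as:data} and \ref{as:basis} hold, let $w$ be active, and suppose that
\begin{equation}\label{eq:kick}
\cA^{a(0)}b^w(y_*)>0\qquad\text{for some }y_*\in\Omega .
\end{equation}
There are $c_1,c_2>0$, depending only on the data and $a(0)$, with the following property. For every $N\ge1$, every sequence of step sizes and every $\ell\ge1$, the algorithm \eqref{eq:gd} satisfies
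\begin{equation}\label{eq:tails}
\exp\Big(-c_2\sqrt{\tfrac N{h_0}\log_\ell t}\Big)\le P(T_\ell>t)\le\exp\Big(-c_1\sqrt{\tfrac N{h_0}\log_\ell t}\Big)
\end{equation}
for all sufficiently large $t$. The same bounds hold for $P(\ph(a(\ell))>t)$.
\end{theorem}

Condition \eqref{eq:kick} holds for every $a(0)$, including any minimiser of $\ph$, as soon as $b^w$ has a zero in $\Omega$. Indeed, $b^w=0$ on $\partial\Omega$ and $b^w(x)=|w|^2>0$. If \eqref{eq:kick} failed, the strong maximum principle would make $b^w$ positive throughout $\Omega$. In particular, \eqref{eq:kick} is automatic in case (b). It is automatic in case (a) if the sets $S_i$ that contain $x$ do not cover $\Omega$.

\begin{proof}
In this proof $c$ and $C$ may depend on $a(0)$, but not on $N$, $\ell$ or the step sizes. The meaning of `large' may depend on all of these.

\emph{Lower bound.} Choose a ball $B_*$ centred at $y_*$, with closure in $\Omega$, on which $\cA^{a(0)}b^w\ge c$. For $S\ge1$ define
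\[
\mathcal L_S:=\{X_t\in B_*\text{ for }1\le t\le S+1,\quad S+1<\tau\le S+2\}.
\]
Then $P^{a(0)}(\mathcal L_S)\ge e^{-CS}$. To see this, require the path to be in the concentric ball of half the radius at the integer times in $[1,S+1]$, and use the Markov property. Each of the resulting conditional probabilities is bounded below, by Girsanov's theorem.

On $\mathcal L_S$ we have $J\ge cS$, and \eqref{eq:ito} gives $M^w_\tau\le C-cS$. By Lemma \ref{lem:basic}, it follows that $w\cdot G\le-cS^2$ and $|G|\le CS^2$ for large $S$. Suppose that the first trajectory of the initial batch lies in $\mathcal L_S$ and that the others have $\tau\le1$. This has probability at least $c^Ne^{-CS}$, and for large $S$ it implies
\[
Y(a(1))\ge c_3h_0S^2/N,\qquad R(a(1))\le CY(a(1)),
\]
with $c_3>0$ depending only on the data and $a(0)$. In particular $a(1)\in\cR$.

Choose $S$ so that $c_3h_0S^2/N=32\eps(1+\log_\ell t)$, and put $u_j:=Y(a(j))/(32\eps)$. For large $t$ we may apply Lemma \ref{lem:escalate} successively at $a(1),\dots,a(\ell)$. With conditional probability at least $3^{-\ell}$ we obtain $u_{j+1}\ge e^{2u_j}/(32\eps)\ge e^{u_j}$ for $1\le j<\ell$, and
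\[
\min\{T_\ell,\ph(a(\ell))\}\ge e^{u_\ell}\ge\exp_\ell(u_1)>t .
\]
The total probability is at least $3^{-\ell}c^Ne^{-CS}\ge e^{-2CS}$ for large $t$, as required.

\emph{Upper bound.} Lemma \ref{lem:basic} gives $R(a(1))\le C+C(h_0/N)(N+T_0)^2$ and $P(T_0>s)\le2^Ne^{-cs}$. Hence
\[
P(R(a(1))>A)\le\exp(-c\sqrt{NA/h_0})\qquad\text{for large }A.
\]
Let $C_1:=2C_0+3$ and $1\le j\le\ell$, and suppose that $R(a(j))\le A$ with $A$ large. Except with conditional probability $Ne^{-A}$, all exit times in the batch at $a(j)$ are at most $e^{(C_0+1)A}$. In that case $T_j$, $\ph(a(j))$ and $R(a(j+1))$ are all at most $e^{C_1A}$, by Lemma \ref{lem:basic}.

Take $A_1:=(\log_\ell t)/(2C_1)$ and $A_{j+1}:=e^{C_1A_j}$. Since $2C_1A_{j+1}\le\exp(2C_1A_j)$ for large $t$, we have $A_{\ell+1}\le t$. Both tail probabilities are therefore at most $\exp(-c\sqrt{NA_1/h_0})+\ell Ne^{-A_1}$, and the second term is negligible.
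\end{proof}

\begin{corollary}\label{cor:moments}
Under the hypotheses of Theorem \ref{thm:tails},
\[
E[T_\ell^{\,r}]=\infty\quad\text{for all }r>0,\qquad E[\ph(a(\ell))]=\infty,
\]
for every $\ell\ge1$. If \eqref{eq:kick} is replaced by the conditions $\kappa_t>0$ and $\sum_\ell h_\ell=\infty$, the same holds for all sufficiently large $\ell$.
\end{corollary}

\begin{proof}
The first statement is immediate from \eqref{eq:tails}. For the second, only case (a) needs an argument. Suppose that all trajectories in the first $\ell_0$ batches are sufficiently short, which has positive probability. By \eqref{eq:short}, we then have $|a(\ell_0)-a(0)-sw|\le1$ for some $s\ge c\sum_{j<\ell_0}h_j$. At a point $y_*$ with $\nabla b^w(y_*)\ne0$, this gives
\[
\cA^{a(\ell_0)}b^w(y_*)\ge s|\nabla b^w(y_*)|^2-C,
\]
which is positive for large $\ell_0$. Now apply the first statement conditionally on $a(\ell_0)$.
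\end{proof}

The condition $\kappa_t>0$ follows from the condition $\kappa_t\ge\sigma^{-1}$ imposed in \cite{Lie16}. For the first step there is also a criterion that places no restriction on the supports or boundary values of the basis.

\begin{proposition}\label{prop:any}
Let only Assumption \ref{as:data} hold. Suppose that, for some $y_*\in\Omega$, the vector $z:=(\cA^{a(0)}b_i(y_*))_i$ satisfies $b^z(x)>\max_{\partial\Omega}b^z$. Then \eqref{eq:tails} holds for $\ell=1$.
\end{proposition}

\begin{proof}
The proof of the upper bound used only Lemma \ref{lem:basic}. For the lower bound, use the same event for the initial batch as before. By \eqref{eq:ito} and \eqref{eq:Gbounds}, on this event $a:=a(1)=sz'$ with $s\ge ch_0S^2/N$. Here $z'$ is as close to $z$ as we wish if $B_*$ is small and $S$ is large. Put $b_*:=\max_{\partial\Omega}b^a$ and $H:=b^a(x)-b_*$. Then $H\ge cs$ and $R\le CH$.

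Repeat the proof of \eqref{eq:Qlarge} with $b^a-b_*$ in place of $b^a$, with $q\equiv1$, $m=d$ and $D=\Omega$, and with the test function $\chi:=\min\{1,e^{-(b^a-b_*)/(2\eps)}\}$ in Step 2. It gives $P^a(\tau\le e^{H/(2\eps)})\le CRe^{-\gamma H}\le1/2$ for large $S$. Taking $S=C\sqrt{(N/h_0)\log t}$ completes the proof.
\end{proof}

\paragraph{Remark on a second gradient formula.}
The formula in \cite[Corollary 3.11]{Lie16} leads to the estimator
\[
z\cdot G':=(J+\kappa_t(X_\tau)+\sigma^{-1}M^a_\tau)M^z_\tau .
\]
Theorem \ref{thm:tails} also holds for $G'$ when $a(0)=0$. At $a=0$ the two estimators coincide, and $G'$ obeys the second bound in \eqref{eq:Gbounds} for every $a$. It remains to check \eqref{eq:dominant}. Since $\langle M^a\rangle_\tau\le2\sigma J$, Doob's inequality on the dyadic ranges of $J$ gives
\[
P^a(J\ge L,\ |M^a_\tau|>J^{3/4})\le C\sum_{r\ge0}(2^rL)^{-1/2}\le CL^{-1/2}.
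\]
Outside these events, \eqref{eq:dominant} holds with $CL^{-1/4}$ in place of $C/L$. Lemma \ref{lem:escalate} is therefore unchanged.

\subsection{Clipped gradients}

Clipping removes the large jumps, but it does not change the sign of the estimator. In a deep well, the coefficients that determine $Y$ then move up or down with almost equal probability.

\begin{theorem}\label{thm:clip}
Let Assumptions \ref{as:data} and \ref{as:basis} hold, and let $\kappa_t>0$. Suppose that $I:=\{i:b_i(x)\ne0\}$ is nonempty, that the $i$-th unit vector is active for each $i\in I$, and that none of the sums $\sum_{i\in I}\pm b_i(x)$ vanishes. Then, for every clipping function and all $h$, $N$ and $a(0)$, the algorithm \eqref{eq:clip} satisfies
\[
0<\liminf_{\ell\to\infty}\frac1\ell\log E[T_\ell]\le\limsup_{\ell\to\infty}\frac1\ell\log E[T_\ell]<\infty .
\]
\end{theorem}

The condition on the signed sums is automatic for non-overlapping bases, since $I$ then has one element.

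\begin{proof}
Constants may now depend on $\Psi$, $h$, $N$ and $a(0)$. We have $R(a(\ell))\le C(1+\ell)$, so the upper bound follows from \eqref{eq:tau}.

Choose $\cR$ so that Proposition \ref{prop:coin} applies to the $i$-th unit vector for all $i\in I$. Put $Y_\ell:=Y(a(\ell))$. For large $\ell$, the inequality $Y_\ell\ge\sqrt\ell$ implies $a(\ell)\in\cR$. Uniformly on this event, the conditional law of each $\Psi(\Gb_i(\ell))$, $i\in I$, converges to the uniform law on $\{-1,1\}$ as $\ell\to\infty$. Consider the bounded increment
\[
Y_{\ell+1}-Y_\ell=-h\sum_{i\in I}b_i(x)\Psi(\Gb_i(\ell)).
\]
Its conditional mean tends to zero. By the condition on the signed sums, its modulus exceeds a positive constant with conditional probability tending to one. Let $\lambda:=1/(16\eps)$. The function $e^t-1-t$ is nonnegative, and is bounded away from zero outside any neighbourhood of $0$. Hence there is $\delta>0$ such that, for all large $\ell$,
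\begin{equation}\label{eq:sub}
E[e^{\lambda Y_{\ell+1}}\mid a(\ell)]\ge(1+2\delta)\big(e^{\lambda Y_\ell}-e^{\lambda\sqrt\ell}\big).
\end{equation}

By \eqref{eq:short}, a batch of sufficiently short trajectories increases $Y$ by at least
\[
h\sum_{i\in I}|b_i(x)|\,\Psi\big(|b_i(x)|\min\kappa_t/(4\eps)\big)>0 .
\]
Thus the event $\mathcal S:=\{Y_{\ell_0}\ge c\ell_0\}$ has positive probability for every large $\ell_0$. Put $m_\ell:=E[e^{\lambda Y_\ell}\mid\mathcal S]$. For large $\ell_0$, the inequality $e^{\lambda\sqrt\ell}\le\delta m_\ell/(1+2\delta)$ holds at $\ell=\ell_0$. Whenever it holds at some $\ell\ge\ell_0$, \eqref{eq:sub} gives $m_{\ell+1}\ge(1+\delta)m_\ell$, and so it holds at $\ell+1$. Hence $m_\ell$ grows exponentially. Finally, Proposition \ref{prop:coin} gives
\[
E[T_\ell\mid\mathcal S]\ge\tfrac12\big(m_\ell-e^{\lambda\sqrt\ell}\big)\ge\tfrac14m_\ell .\qedhere
\]
\end{proof}

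\section{A strongly convex example}\label{sec:example}

The convexity asserted in \cite[Theorem 3.14]{Lie16} does not hold in general. For instance, take $\Omega=(-1,1)$, $x=0$, $V=\kappa_r=0$, $\eps=\sigma=1$, $\kappa_t=2$ and $b_1(y)=y$. Then $\ph(a)=2+\frac a4\tanh\frac a2$, which is not convex. We now show that the algorithm can fail almost surely when convexity does hold. Fix $v\in\mathbb R$ and consider
\begin{equation}\label{eq:example}
\begin{gathered}
\Omega=(-2\pi,2\pi),\quad x=0,\quad\eps=\sigma=1,\quad\kappa_r=1,\quad\kappa_t=2,\\
V(y)=v\sin y,\quad n=1,\quad b_1(y)=\sin y .
\end{gathered}
\end{equation}
The control adjusts the barrier height of a periodic potential. Constants in this section may depend on $v$ and $N$.

\subsection{Convexity and one-step estimates}

Let $I_0(t):=(2\pi)^{-1}\int_0^{2\pi}e^{t\sin y}dy=\sum_{j\ge0}t^{2j}/(4^jj!^2)$.

\begin{lemma}\label{lem:convex}
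For the problem \eqref{eq:example}, $E^a[\tau]=2\pi^2I_0(a-v)^2$ and $\ph''\ge3\pi^2/2$ on $\mathbb R$. In particular, $\ph$ has a unique minimiser $a_\infty$, and the gradient flow converges to it exponentially from every initial point.
\end{lemma}

\begin{proof}
Put $t:=a-v$. The scale function $s(y)=\int_0^ye^{-t\sin r}dr$ satisfies $s(y)-s(y-2\pi)=2\pi I_0(t)$. The expected occupation density of the process started at $0$ is $\frac12(2\pi I_0(t)-|s(y)|)e^{t\sin y}$. Adding its values at $y$ and $y-2\pi$, we find for $2\pi$-periodic $f$ that
\[
E^a\int_0^\tau f(X_r)\,dr=\pi I_0(t)\int_0^{2\pi}f(y)e^{t\sin y}\,dy .
\]
This gives the formula for $E^a[\tau]$, and
\[
\ph(a)=2+2\pi^2\big(I_0(t)^2+\tfrac14a^2g(t)\big),\qquad g:=I_0\,(I_0-I_0'').
\]
The power series shows that $I_0''\ge I_0/2$. Hence $(I_0^2)''\ge I_0^2$ and $g\le I_0^2/2$. Both factors of $g$ are Laplace transforms of positive measures, so $g$ is log-convex. With $r:=ag'(t)/g(t)$ we obtain
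\[
\frac{d^2}{da^2}\big(a^2g(a-v)\big)\ge(2+4r+r^2)g\ge-2g\ge-I_0^2 .
\]
Therefore $\ph''\ge\frac32\pi^2I_0^2\ge\frac32\pi^2$.
\end{proof}

\begin{lemma}\label{lem:onestep}
For the problem \eqref{eq:example} and for each choice of sign, a batch at $a$ satisfies
\begin{align}
P(\pm\Gb\ge e^{|a|/12})&\ge\tfrac12-C/|a|&&\text{for all large }|a|,\label{eq:far}\\
P(\pm\Gb\ge S^2/16)&\ge e^{-CR^2S}&&\text{for all }a\text{ and all }S\ge CR.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Let $|a|$ be large and put $x':=\operatorname{sgn}(a)\pi/4$. On $(-\pi/4,\pi/4)$ the drift points towards $x'$ and has modulus at least $|a|/2$. The mean exit time from this interval is at most $C/|a|$, and exit through $-x'$ has probability at most $e^{-c|a|}$. Thus, except with probability $C/|a|$, all $N$ trajectories reach $x'$ by time $1$. By \eqref{eq:ito}, these initial segments contribute $O(a^2)$ to $J$ and $M$.

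The remaining segments form an independent batch started at $x'$. Proposition \ref{prop:coin} applies to this batch with $z=1$ and $Y=|a|/\sqrt2$, so that $L\ge e^{|a|/12}$. Including the initial segments only replaces $C/L$ by $Ca^2/L$ in \eqref{eq:dominant}. This proves \eqref{eq:far}.

For \eqref{eq:near}, put $t:=a-v$, so that $\cA^ab_1=-\sin y+t\cos^2y$. Within distance $c/R$ of $\pm\pi/2$ we have $\mp\cA^ab_1\ge1/2$. Consider the paths that reach $\pm\pi/2$ by time $1$, stay within distance $c/R$ of it for a time $S$, and then leave $\Omega$ for the first time within one more unit of time. Under the driftless law $P^v$, Brownian scaling shows that they have probability at least $e^{-CR^2S}$. On these paths the Girsanov density is
\[
\frac{dP^a}{dP^v}=\exp\int_0^\tau\Big(\frac t2\sin X_r-\frac{t^2}4\cos^2X_r\Big)dr\ge e^{-CR^2S}.
\]
They also satisfy $J\ge S$ and, by \eqref{eq:ito}, $\pm M\ge S/4-CR$. If $S/R$ is large enough, then $\pm M\ge S/8$, and \eqref{eq:Gbounds} gives $\pm G\ge S^2/16$. Requiring this of all $N$ trajectories proves \eqref{eq:near}.
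\end{proof}

\subsection{The critical step size}

We say that the iterates \emph{explode} if $|a(\ell)|\to\infty$ and $|a(\ell+1)|\ge e^{|a(\ell)|/24}$ for all large $\ell$.

\begin{theorem}\label{thm:example}
Consider the problem \eqref{eq:example} with arbitrary $v$, $N$ and $a(0)$. Parts (i)--(iii) concern the algorithm \eqref{eq:gd}.
\begin{enumerate}
\item[(i)] If $h_\ell\ge c(\ell+1)^{-r}$ for some $c,r>0$, then the iterates explode with positive probability.
\item[(ii)] If $h_\ell\ge c(\log(\ell+3))^{-\beta}$ for some $c>0$ and $0\le\beta<2$, then they explode almost surely.
\item[(iii)] If $h_\ell=h\bar h_\ell$, where $\sum_\ell\bar h_\ell=\infty$ and $\bar h_\ell(\log\ell)^2\to0$, then $P(a(\ell)\to a_\infty)\to1$ as $h\to0$.
\item[(iv)] For every clipping function and every $h>0$, the algorithm \eqref{eq:clip} satisfies
\[
\lim_{\ell\to\infty}\frac1\ell\log E[T_\ell]=\log\cosh(2h).
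\]
\end{enumerate}
\end{theorem}

For sub-Gaussian noise, the usual condition for following the flow is $h_\ell=o(1/\log\ell)$ \cite{Be}. The second logarithm is needed here because $G$ is quadratic in $\tau$. The rate in (iv) does not depend on $N$, and equals the rate obtained by replacing each $\Psi(\Gb(\ell))$ with an independent random sign.

\begin{proof}
\emph{Parts (i) and (ii).} Let $\underline h_\ell$ be the stated lower bound on $h_\ell$, which we may take to be at most $1$. Put $A_\ell:=A+48\log(1/\underline h_\ell)$. For large $A$ we have $A_{\ell+1}\le2A_\ell$.

Suppose that $a=a(\ell)$ satisfies $|a|\ge A_\ell$. Then $h_\ell\ge e^{-|a|/48}$. By \eqref{eq:far}, except with conditional probability $C/|a|$,
\[
|a(\ell+1)|\ge e^{|a|/16}-|a|\ge e^{|a|/24}\ge2|a|\ge A_{\ell+1}.
\]
On iterating, the exceptional probabilities add up to at most $2C/A\le1/2$. Thus explosion has conditional probability at least $1/2$ whenever $|a(\ell)|\ge A_\ell$.

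Suppose instead that $|a(\ell)|<A_\ell$. Apply \eqref{eq:near} with $S:=CA_\ell+8(A_\ell/\underline h_\ell)^{1/2}$, so that $h_\ell S^2/16\ge4A_\ell$. It follows that $|a(\ell+1)|\ge A_{\ell+1}$ with conditional probability at least
\[
p_\ell:=\exp\big(-CA_\ell^3\,\underline h_\ell^{-1/2}\big)>0 .
\]
This proves (i). In case (ii), $A_\ell=O(\log\log\ell)$ and $\beta/2<1$, so $p_\ell\ge1/\ell$ for large $\ell$. Hence $|a(\ell)|\ge A_\ell$ infinitely often, almost surely. The conditional probability of explosion is therefore at least $1/2$ infinitely often, and L\'evy's zero-one law proves (ii).

\emph{Part (iii).} We use the standard truncation argument for sums with stretched exponential tails; compare \cite{Na}. Let $\mathcal I$ be the closed interval with centre $a_\infty$ and radius $|a(0)-a_\infty|+1$, and put
\[
\Xi_k:=\big(\Gb(k)-\ph'(a(k))\big)\mathbf 1_{\{a(k)\in\mathcal I\}}.
\]
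Write $E_k$ for the expectation given the first $k$ batches. By Lemma \ref{lem:basic}, $E_k[\Xi_k]=0$ and $E_k[\exp(2c_0|\Xi_k|^{1/2})]\le C$, where $c_0,C>0$ depend on $\mathcal I$.

Fix $\delta\in(0,1/4]$ and a large $K$. Let $\lambda_k:=\log(k+3)$ and $\mathcal G_k:=\{|\Xi_k|\le K^2\lambda_k^2\}$. Then $P(\mathcal G_k^c)\le C(k+3)^{-2c_0K}$. Let $\ell$ be such that $s_\ell:=\sup_{k\ge\ell}h_k\lambda_k^2$ is small in terms of $\delta$ and $K$. Put $\nu:=K\lambda_\ell/\delta$ and $u_k:=\pm\nu h_k\Xi_k$ for $k\ge\ell$. On $\mathcal G_k$,
\[
|u_k|\le K^2s_\ell\delta^{-1}|\Xi_k|^{1/2}\le c_0|\Xi_k|^{1/2}.
\]
Consequently $e^{u_k}\mathbf 1_{\mathcal G_k}\le1+u_k+u_k^2\exp(c_0|\Xi_k|^{1/2})$ everywhere, and
\[
E_k[e^{u_k}\mathbf 1_{\mathcal G_k}]\le1+C\nu^2h_k^2\le e^{\nu\delta h_k}.
\]
Apply the maximal inequality to the nonnegative supermartingales $\prod_{k=\ell}^je^{u_k-\nu\delta h_k}\mathbf 1_{\mathcal G_k}$. It shows that
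\begin{equation}\label{eq:noise}
\Big|\sum_{k=\ell}^jh_k\Xi_k\Big|\le\delta+\delta\sum_{k=\ell}^jh_k\qquad\text{for all }j\ge\ell,
\end{equation}
except with probability $2(\ell+3)^{-K}+C\sum_{k\ge\ell}(k+3)^{-2c_0K}$. For large $K$ these bounds are summable in $\ell$, and their sum tends to zero as $K\to\infty$. We draw two conclusions. First, with probability tending to one as $h\to0$, \eqref{eq:noise} holds with $\delta=1/4$ for all $\ell\ge0$. Second, for each $h$ and $\delta$, it almost surely holds for all large $\ell$.

Put $e_k:=a(k)-a_\infty$. While the iterates lie in $\mathcal I$, \eqref{eq:noise} holds and the steps are small, a single step changes $e_k$ by at most $2\delta$. If $e_k>\delta$ for $\ell\le k\le j$, then $\ph'(a(k))\ge2\delta$ by Lemma \ref{lem:convex}, and so
\[
e_{j+1}\le e_\ell+\delta-\delta\sum_{k=\ell}^jh_k .
\]
Thus every excursion above $\delta$ ends, and rises by at most $\delta$. Every excursion other than an initial one begins at height at most $3\delta$. The same applies below $-\delta$. Taking $\delta=1/4$, we see by induction that the iterates stay in $\mathcal I$ on the event in the first conclusion. The second conclusion then gives $\limsup_k|e_k|\le4\delta$ almost surely on this event, for each $\delta$. This proves (iii).

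\emph{Part (iv).} Fix $0<\lambda\le2$ and put $m_\ell:=E[e^{\lambda|a(\ell)|}]$. By \eqref{eq:far},
\[
E[e^{\lambda|a(\ell+1)|}\mid a(\ell)=a]=(\cosh(\lambda h)+o(1))\,e^{\lambda|a|}\qquad(|a|\to\infty).
\]
For each small $\delta>0$ we therefore have $|m_{\ell+1}-m_\ell\cosh(\lambda h)|\le\delta m_\ell+C_\delta$, with $C_\delta$ independent of $a(0)$. This gives $\limsup\ell^{-1}\log m_\ell\le\log\cosh(\lambda h)$. If $|a(0)|$ is so large that $m_0\ge C_\delta/\delta$, it also gives
\[
\liminf\ell^{-1}\log m_\ell\ge\log(\cosh(\lambda h)-2\delta).
\]
By \eqref{eq:near}, each step increases $a$ by at least $h\Psi(1)$ with positive probability. Arbitrarily large values are thus reached with positive probability, so the lower bound holds for every $a(0)$. Hence $\ell^{-1}\log m_\ell\to\log\cosh(\lambda h)$. Lemma \ref{lem:convex} gives $c_\lambda e^{\lambda|a|}\le E^a[\tau]\le Ce^{2|a|}$ for each $\lambda<2$, and (iv) follows on letting $\lambda\uparrow2$.
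\end{proof}

\section{Conclusion}

We have shown that exponential convergence of the gradient flow does not ensure a finite expected running time for the Monte Carlo algorithm, nor its convergence. Under the hypotheses of Theorem \ref{thm:tails}, a larger sample or a smaller step improves the constant in the tail of the running time, but restores no moment. In the strongly convex problem \eqref{eq:example}, the conclusion of \cite[Theorem 4.4]{Lie16} extends to the algorithm as convergence with high probability, for small nonsummable steps of order $o((\log\ell)^{-2})$. The exponent $2$ cannot be lowered. For steps bounded below by a power of $\ell$, high probability cannot be replaced by probability one.

Our results concern exact trajectories, likelihood ratio estimators with a constant baseline, and deterministic step sizes. They do not cover adaptive baselines, preconditioning, or trajectories cut off at a fixed time, and we have not decided the borderline case $h_\ell\asymp(\log\ell)^{-2}$. Projecting the coefficients onto a compact set bounds the expected cost of every step, by \eqref{eq:tau}. Theorems \ref{thm:clip} and \ref{thm:example}(iv) show that bounding the increments of the coefficients is not enough.

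\end{document}
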